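# CONNECTEDNESS AND CONVEXITY OF THE SET OF COVARIANCE MATRICES WITH A SPECIFIED DISCREPANCY FUNCTION MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo studies of misspecified covariance structures require matrices for which a discrepancy function has a prescribed global minimizer and a prescribed minimal value. For maximum likelihood and for least squares with a fixed weight, the matrices with a prescribed minimizer are known to form a convex set. We study this set for all discrepancy functions $\sum_i f(\lambda_i(\Sigma^{-1}S))$ of Swain's family with real analytic $f$. The attainable discrepancy values form an interval for every covariance structure if and only if $\phi(u)=f(e^u)$ satisfies $\phi''>0$ and $\phi'/\phi''$ is nondecreasing. When $\phi''>0$, the set is convex in score coordinates, for every structure in every dimension, if and only if an explicit function of two variables is jointly operator concave. We verify this criterion for an infinite-dimensional class of discrepancy functions, and thereby extend Epstein's concavity theorem. Generalized least squares with weight $S^{-1}$ violates $\phi''>0$. We show that its scores nevertheless always form a convex set, although its attainable discrepancy values can have a gap.

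**Key words.** Model misspecification, covariance structure analysis, discrepancy function, generalized least squares, operator concavity, cross-curvature, semidefinite programming.

**AMS subject classifications.** 62H25, 15A45, 47A63, 90C26

**1. Introduction.** Covariance structure models are fitted by minimizing a discrepancy function, and in applications they hold only approximately. A simulation study of the resulting estimators and tests therefore starts from a population matrix which violates the model by a known amount and whose best fitting parameter is known. Cudeck and Browne [10] obtained such matrices from the first order optimality conditions, and Lai [16] extended their method to mean structures and several groups.

Chun and Shapiro [8] asked which discrepancy values can be reached while the specified parameter remains a *global* minimizer. They proved that for maximum likelihood (*ML*), and for generalized least squares (*GLS*) with a fixed weight, the matrices with a specified global minimizer form a convex set. A single such matrix, moved along a segment toward the model, then yields every smaller discrepancy value. For the usual *GLS* weight $S^{-1}$ of Browne [6], they linearized the first order conditions by a substitution, but their convexity result does not cover that case.

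The goal of this paper is to determine which discrepancy functions possess this geometry. By a *covariance structure* we mean an arbitrary set $\mathfrak S$ of $p\times p$ positive definite matrices with a specified element $\Sigma_0$. We call it *smooth* if it is the image of an open ball under a real analytic embedding $\theta\mapsto\Sigma(\theta)$ with $\Sigma(0)=\Sigma_0$. Our positive results hold for arbitrary structures, and our counterexamples are smooth. We consider the discrepancy functions of Swain [21],

$$F(S,\Sigma)=\sum_{i=1}^p f\big(\lambda_i(\Sigma^{-1}S)\big),\tag{1.1}$$

where $\lambda_i$ denotes the $i$-th largest eigenvalue. Throughout, the *generator* $f$ is real analytic on $(0,\infty)$, with $f(1)=0$, $f''(1)>0$, and $(x-1)f'(x)>0$ for $x\neq1$. The choice $f(x)=x-1-\ln x$ gives *ML*, and $f(x)=\frac12(1-1/x)^2$ gives *GLS* with weight $S^{-1}$. The objects of study are the *cell* and the *range*,

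$$\mathfrak C=\{S\succ0:\ F(S,\Sigma_0)\le F(S,\Sigma)\ \ \forall\,\Sigma\in\mathfrak S\},\qquad \mathfrak D=\{F(S,\Sigma_0):S\in\mathfrak C\}.\tag{1.2}$$

Put $\phi(u)=f(e^u)$ and $g(x)=xf'(x)$, and define the *score* of $S$ as

$$Y(S)=g\big(\Sigma_0^{-1/2}S\Sigma_0^{-1/2}\big).\tag{1.3}$$

For *ML* the score is the standardized perturbation $S-\Sigma_0$. For *GLS* it is the substitution used in [8]. We say that $f$ is *regular* if $\phi''>0$ on $\mathbb R$. In that case $\tau$ denotes the inverse function of $\phi'$.

Rescaling $S-\Sigma_0$ works for all structures only in the *ML* case (Proposition 2.2). For the score we obtain the following.

(i) The range is an interval for every structure if and only if $f$ is regular and $\phi'/\phi''$ is nondecreasing. In that case, shrinking the score of any member of $\mathfrak C$ gives every smaller discrepancy value, with $\Sigma_0$ as the unique global minimizer (Theorem 2.3).

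(ii) For regular $f$, the set $Y(\mathfrak C)$ is convex for every structure in every dimension if and only if $(y-z)/(e^{\tau(y)-\tau(z)}-1)$ is jointly operator concave (Theorem 2.4).

(iii) This criterion holds when $\tau$ is a mixture, of total mass at most one, of the functions $\operatorname{sgn}(s)\ln(1+sy)$. These functions correspond to the multiples of the two Kullback–Leibler discrepancies. The bound on the mass is necessary when all $s$ have the same sign (Theorem 2.7).

(iv) The *GLS* generator is not regular. Still, $Y(\mathfrak C)$ is convex for every structure, and each of its points is the score of a member of $\mathfrak C$ with $S\preceq2\Sigma_0$ (Theorem 2.9).

The convexity results of [8] also appear in the theories of Bregman Voronoi diagrams [5] and logarithmic Voronoi cells [1]. They hold because $F(S,\Sigma)-F(S,\Sigma_0)$ is affine in $S$, an argument that is unavailable for general $f$. Convexity in gradient coordinates is an idea from optimal transport, where Loeper [19] connected it with the curvature condition of Ma, Trudinger and Wang [20]. The passage from an infinitesimal to a global inequality in Theorem 2.4 is the argument of Kim and McCann [15]. In their terminology, the functions in (iii) have nonnegative cross-curvature. Earlier examples on matrices include Bregman divergences and the squared Bures–Wasserstein distance [17].

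The trace inequality behind (iii) reduces, for a mixture with one atom, to Epstein's concavity theorem [11]. Extensions of that theorem such as [14] retain a power of the matrix variable, whereas ours allows weighted geometric means of several affine functions and their reciprocals. Result (iv) rests on Lieb's concavity theorem [18].

We write $\operatorname{Tr}(A)$ for the trace, $|A|$ for the determinant and $A\otimes B$ for the Kronecker product. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. For an open interval $J$, the symbol $\mathcal S_J$ denotes the open convex set of real symmetric matrices, of the order under consideration, with all eigenvalues in $J$. Scalar functions act on symmetric matrices through their eigenvalues.

Section 2 contains the theorems and their proofs. Section 3 applies them to particular discrepancy functions and to the construction of covariance matrices. Section 4 discusses what remains open.

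**2. Theoretical Analysis.** Since $F(ASA^T,A\Sigma A^T)=F(S,\Sigma)$ for nonsingular $A$, we assume in all proofs that $\Sigma_0=I$, so that $Y(S)=g(S)$. It is convenient to work with $P=\Sigma^{-1}$ and

$$c(S,P)=F(S,P^{-1})=\operatorname{Tr}f(S^{1/2}PS^{1/2}).\tag{2.1}$$

The function $c$ is real analytic and symmetric in its two arguments, and $c(ASA^T,A^{-T}PA^{-1})=c(S,P)$.

Replacing $f(x)$ by $f(1/x)$, and all covariance matrices by their inverses, preserves discrepancy values and smoothness of structures. This operation changes $\phi(u)$ to $\phi(-u)$ and $Y$ to $-Y$. We call it *reflection*.

**LEMMA 2.1.** *Let $S=\sum_i e^{u_i}\xi_i\xi_i^T$ be a spectral decomposition, and let $Y=g(S)$. For symmetric $L\to0$,*

$$c(S,e^L)=c(S,I)+\operatorname{Tr}(YL)+\tfrac12\sum_{i,j}\Gamma(u_i,u_j)(\xi_i^TL\xi_j)^2+O(\|L\|^3),\tag{2.2}$$

*where $\Gamma(u,v)=\frac12\big(\phi'(u)-\phi'(v)\big)\coth\frac{u-v}{2}$ for $u\ne v$, and $\Gamma(u,u)=\phi''(u)$.*

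*Proof.* We may take $S$ diagonal, with entries $x_i=e^{u_i}$. Put $y_i=g(x_i)=\phi'(u_i)$. The Daleckii–Krein formula [4, Chapter V] gives

$$\operatorname{Tr}f(S+E)=\operatorname{Tr}f(S)+\sum_if'(x_i)E_{ii}+\tfrac12\sum_{i,j}\frac{f'(x_i)-f'(x_j)}{x_i-x_j}E_{ij}^2+O(\|E\|^3),$$

where the quotient means $f''(x_i)$ if $x_i=x_j$. Substitute $E=S^{1/2}(e^L-I)S^{1/2}$. The linear term is $\operatorname{Tr}(YL)$, and the coefficient of $\frac12L_{ij}^2$ is

$$\frac{y_i+y_j}{2}+\frac{x_jy_i-x_iy_j}{x_i-x_j}=\frac{(y_i-y_j)(x_i+x_j)}{2(x_i-x_j)}=\Gamma(u_i,u_j).$$

The case $x_i=x_j$ follows by continuity. $\square$

In particular, the first order optimality conditions are linear equations in the score, whatever the generator. The next result shows that a change of coordinates cannot be avoided.

**PROPOSITION 2.2.** *Suppose that for every smooth structure with $p=2$, the cell contains the segment joining $\Sigma_0$ to any of its points. Then $F$ is a positive multiple of the ML discrepancy function.*

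*Proof.* Take $x_1,x_2\neq1$ so close to $1$ that $\phi''(\ln x_i)>0$. Put $y_i=g(x_i)$, $S=\operatorname{diag}(x_1,x_2)$ and $\Sigma(\theta)=\operatorname{diag}(e^{-\theta y_2},e^{\theta y_1})$. At $\theta=0$, the function $F(S,\Sigma(\theta))$ has zero first derivative and positive second derivative. Hence $S\in\mathfrak C$ if $\theta$ is restricted to a short interval around zero.

The first order condition for $I+t(S-I)$ reads
$$y_2\,g(1+t(x_1-1))=y_1\,g(1+t(x_2-1)).$$
Dividing by $t$ and letting $t\downarrow0$ gives $y_2(x_1-1)=y_1(x_2-1)$. Thus $g(x)/(x-1)$ is constant near $1$, and by analyticity it is constant everywhere. $\square$

Suppose now that $f$ is regular. Then $J=\phi'(\mathbb R)$ is an open interval containing zero, and $h=e^\tau$ is the inverse function of $g$. Each $Y\in\mathcal S_J$ is the score of exactly one matrix, namely $S_Y=\Sigma_0^{1/2}h(Y)\Sigma_0^{1/2}$. Define

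$$\Phi_P(Y)=c(h(Y),P)-c(h(Y),I),\qquad \delta(Y)=F(S_Y,\Sigma_0)=\operatorname{Tr}\phi(\tau(Y)).\tag{2.3}$$

With the normalization $\Sigma_0=I$ we have

$$Y(\mathfrak C)=\{Y\in\mathcal S_J:\ \Phi_P(Y)\ge0\text{ whenever }P^{-1}\in\mathfrak S\}.\tag{2.4}$$

**2.1. Range of Discrepancy Values.** We first characterize the generators for which attaining one discrepancy value guarantees attaining all smaller ones.

**THEOREM 2.3.** *For any generator $f$ the following are equivalent:*

*(a) The range $\mathfrak D$ is an interval for every smooth structure with $p=2$.*

*(b) The cell $\mathfrak C$ is connected for every structure in every dimension.*

*(c) The generator is regular and $\phi'/\phi''$ is nondecreasing.*

*Under these conditions $\delta$ is convex. Moreover, if $Y\in Y(\mathfrak C)$ and $0\le t<1$, then $\Sigma_0$ is the unique minimizer of $F(S_{tY},\cdot)$ over $\mathfrak S$. For $Y\ne0$, the function $t\mapsto\delta(tY)$ is continuous and strictly increasing on $[0,1]$.*

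*Proof.* Condition (b) implies that $\mathfrak D$ is an interval, since $F$ is continuous. In particular it implies (a).

*(c) implies (b) and the final assertions.* At $u=\tau(y)$ we have $\phi'(u)/\phi''(u)=y\tau'(y)$, so $y\tau'(y)$ is nondecreasing. This is the derivative of $\phi\circ\tau$. Hence $\phi\circ\tau$ is convex, and so is the trace function $\delta$. If $y_1\ge\dots\ge y_p$ are the eigenvalues of $Y\ne0$, then $d\delta(tY)/dt=t\sum_iy_i^2\tau'(ty_i)>0$ for $t>0$.

We claim that

$$\Phi_P(tY)\ge t\,\Phi_P(Y),\qquad P\succ0,\quad Y\in\mathcal S_J,\quad 0<t<1.\tag{2.5}$$

Fix $t$ and put $\rho(y)=\tau(y)-\tau(ty)$. The identity $y\rho'(y)=y\tau'(y)-ty\,\tau'(ty)$ shows that $\rho$ is nondecreasing. We first prove the scalar inequality

$$t\big[\phi(w+\rho(y))-\phi(\tau(y))\big]\le\phi(w)-\phi(\tau(ty)),\qquad y\in J,\ w\in\mathbb R.\tag{2.6}$$

Define $z\in J$ by $\tau(z)=w+\rho(y)$. Then $z$ increases with $w$, and $z=y$ at $w=\tau(ty)$, where (2.6) is an equality. The derivative in $w$ of the right side minus the left side is $\phi'(w)-tz$. Since $w=\tau(tz)+\rho(z)-\rho(y)$, this derivative is nonnegative for $z\ge y$ and nonpositive for $z\le y$. This proves (2.6).

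Now let $w_i=\ln\lambda_i(h(tY)P)$. Horn's theorem [4, Chapter III] states that the product of the $k$ largest singular values of $AB$ is at most the product of the corresponding quantities for $A$ and $B$, with equality for $k=p$. Apply it to

$$h(Y)^{1/2}P^{1/2}=e^{\rho(Y)/2}\cdot h(tY)^{1/2}P^{1/2}.$$

Because $\rho$ is nondecreasing, it shows that the vector $(\ln\lambda_i(h(Y)P))_i$ is majorized by $(w_i+\rho(y_i))_i$. Convexity of $\phi$ then gives $c(h(Y),P)\le\sum_i\phi(w_i+\rho(y_i))$. Summing (2.6) over the pairs $(y_i,w_i)$ yields (2.5).

By (2.4) and (2.5), the path $t\mapsto S_{tY}$ stays in $\mathfrak C$ whenever $Y\in Y(\mathfrak C)$. This proves (b).

For uniqueness, suppose that $\Phi_P(Y)\ge0$ and $\Phi_P(t_0Y)=0$ for some $t_0\in(0,1)$. For $t\in[t_0,1]$, inequality (2.5) gives

$$0=\Phi_P(t_0Y)\ge(t_0/t)\,\Phi_P(tY)\ge t_0\Phi_P(Y)\ge0.$$

Thus the analytic function $t\mapsto\Phi_P(tY)$ vanishes on $[t_0,1]$, and therefore at $t=0$. This means $F(I,P^{-1})=0$, so $P=I$. The case $t_0=0$ is immediate.

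*(a) implies (c).* We use two structures of the form $\Sigma(a,b)=\exp(-L(a,b))$, with $(a,b)$ in a small disc centered at zero. In both, given $0<u_1<u_2$, we denote by $u_1'$ the negative solution of $\phi(u)=\phi(u_1)$. There is at most one such solution. If there is none, the requirement involving $u_1'$ is omitted.

Suppose first that $\phi'(u_1)>\phi'(u_2)$ for some $0<u_1<u_2$. Take

$$L(a,b)=\begin{bmatrix}\kappa_1a^2+\kappa_2b^2&b\\ b&a\end{bmatrix}.$$

By Lemma 2.1, the first order conditions say that $Y=\operatorname{diag}(y,0)$ for some $y$. Since $g$ vanishes only at $1$, every $S\in\mathfrak C$ has the form $\operatorname{diag}(e^u,1)$, with discrepancy $\phi(u)$. For such $S$, the quadratic part of $F(S,\Sigma(a,b))$ is

$$\big[\kappa_1\phi'(u)+\tfrac12\phi''(0)\big]a^2+\big[\kappa_2\phi'(u)+\Gamma(u,0)\big]b^2.$$

Choose $\kappa_1<0$ so that the first coefficient is negative at $u_1$ and positive at $u_2$. Choose $\kappa_2>0$ so large that the second coefficient is negative at $u_1'$. The second coefficient is positive at $u_2$, because $\Gamma(u_2,0)>0$.

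For a small enough disc we then have $\phi(u_2)\in\mathfrak D$ and $\phi(u_1)\notin\mathfrak D$. As $0\in\mathfrak D$, this contradicts (a). Hence $\phi''\ge0$ on $(0,\infty)$, and by reflection on all of $\mathbb R$. By analyticity, $g$ is strictly increasing.

Suppose next that $\phi''(u_1)/\phi'(u_1)<\phi''(u_2)/\phi'(u_2)$ for some $0<u_1<u_2$. Take

$$L(a,b)=\begin{bmatrix}a&b\\ b&-a\end{bmatrix}+(\kappa_1a^2+\kappa_2b^2)I.$$

The first order conditions now force $S=e^uI$, with discrepancy $2\phi(u)$. The quadratic part is

$$\big[2\kappa_1\phi'(u)+\phi''(u)\big]a^2+\big[2\kappa_2\phi'(u)+\phi''(u)\big]b^2.$$

Choose $-2\kappa_1$ strictly between the two ratios. Choose $\kappa_2>0$ so large that the second coefficient is negative at $u_1'$. For a small disc we get $2\phi(u_2)\in\mathfrak D$ and $2\phi(u_1)\notin\mathfrak D$, again contradicting (a).

Therefore $\phi''/\phi'$ is nonnegative and nonincreasing on $(0,\infty)$. If it had a zero, then $\phi''$ would vanish on a half-line, which is impossible by analyticity. So $\phi''>0$ and $\phi'/\phi''$ is nondecreasing on $(0,\infty)$. Reflection gives the same on $(-\infty,0)$, and $\phi''(0)>0$ completes the proof of (c). $\square$

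**2.2. Convexity of the Cell.** If $f$ is not regular, then by Theorem 2.3 some cell is disconnected, and no homeomorphic change of variables makes it convex. We therefore assume regularity in this subsection.

Let $M$ be a continuous function on $J\times J$. For matrices $A=\sum_ia_i\xi_i\xi_i^T$ and $B=\sum_jb_j\eta_j\eta_j^T$ with spectra in $J$, put

$$M(A,B)=\sum_{i,j}M(a_i,b_j)\,\xi_i\xi_i^T\otimes\eta_j\eta_j^T .$$

The function $M$ is *jointly operator concave* if $(A,B)\mapsto M(A,B)$ is concave with respect to $\succeq$ for all orders of $A$ and $B$ (see, e.g., [13]). Equivalently, for every rectangular matrix $C$, the quadratic form $\sum_{i,j}M(a_i,b_j)(\xi_i^TC\eta_j)^2$ is concave in $(A,B)$.

To a $C^1$ function $\tau$ on $J$ with $\tau'>0$ we attach the positive continuous function

$$M_\tau(y,z)=\frac{y-z}{e^{\tau(y)-\tau(z)}-1},\qquad M_\tau(y,y)=\frac1{\tau'(y)}.\tag{2.7}$$

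**THEOREM 2.4.** *For a regular generator the following are equivalent:*

*(a) The set $Y(\mathfrak C)$ is convex for every smooth one-parameter structure in every dimension.*

*(b) The function $\Phi_P$ is concave on $\mathcal S_J$ for every $p$ and every $P\succ0$.*

*(c) The function $M_\tau$ is jointly operator concave on $J\times J$.*

*Under these conditions $Y(\mathfrak C)$ is convex for an arbitrary structure, and*

$$F(S_{tY},\Sigma)-F(S_{tY},\Sigma_0)\ge(1-t)F(\Sigma_0,\Sigma)\tag{2.8}$$

*for all $Y\in Y(\mathfrak C)$, $\Sigma\in\mathfrak S$ and $t\in[0,1]$.*

*Proof.* By (2.4), condition (b) implies convexity for an arbitrary structure, and hence (a). It also implies (2.8), because $\Phi_P(0)=F(I,P^{-1})$.

Put
$$G(y,z)=\Gamma(\tau(y),\tau(z))=M_\tau(y,z)+\tfrac12(y-z).$$
The function $G$ is symmetric, and it is jointly operator concave exactly when $M_\tau$ is. For $Y=\sum_iy_i\xi_i\xi_i^T$ write $q_L(Y)=\sum_{i,j}G(y_i,y_j)(\xi_i^TL\xi_j)^2$. If $\ln P(s)=sL+\frac12s^2N+O(s^3)$, then Lemma 2.1 gives

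$$c(h(Y),P(s))=c(h(Y),I)+s\operatorname{Tr}(YL)+\tfrac12s^2\big[q_L(Y)+\operatorname{Tr}(YN)\big]+O(s^3).\tag{2.9}$$

*(a) implies (c).* Suppose that (c) fails. Then for some $C$ the function $\sum_{i,j}G(a_i,b_j)(\xi_i^TC\eta_j)^2$ lies strictly below its chord at a convex combination $(A_0,B_0)$ of two pairs $(A_1,B_1)$ and $(A_2,B_2)$. Fix $y_*\in J\setminus\{0\}$ and put

$$Y_k=\begin{bmatrix}A_k&0&0\\0&B_k&0\\0&0&y_*\end{bmatrix},\quad k=0,1,2,\qquad L=\begin{bmatrix}0&C&0\\C^T&0&0\\0&0&0\end{bmatrix}.$$

Then $\operatorname{Tr}(Y_kL)=0$, and $q_L(Y_0)$ lies below the chord of $q_L$ through $Y_1,Y_2$ by some $\gamma>0$.

The matrices $Y_1,Y_2$ are distinct and have the same nonzero corner entry, so they are linearly independent. We can therefore choose a symmetric $N$ with $q_L(Y_k)+\operatorname{Tr}(Y_kN)=\gamma/2$ for $k=1,2$. For $k=0$ the same expression equals $-\gamma/2$. Consider $\Sigma(\theta)=\exp(-\theta L-\frac12\theta^2N)$ on a short interval around zero. By (2.9), $Y_1$ and $Y_2$ belong to $Y(\mathfrak C)$, while $Y_0$ does not. This contradicts (a).

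*(c) implies (b).* We follow the method of Kim and McCann [15, Theorem 2.10]. By Lemma 2.1 and invariance,

$$\nabla_Pc(S,P)=P^{-1/2}g(P^{1/2}SP^{1/2})P^{-1/2}.$$

For fixed $P$, this is a diffeomorphism from the positive definite matrices $S$ onto the open convex set $P^{-1/2}\mathcal S_JP^{-1/2}$. Call a curve $S(t)$ *straight for* $P$ if $\nabla_Pc(S(t),P)$ is affine in $t$. Such a curve exists locally for any initial point and velocity, and any two positive definite matrices are joined by one. Since $c$ is symmetric, the same holds for curves $P(s)$ that are straight for $S$.

Let $P(s)$ be any smooth curve, and let $S(t)$ be straight for $P(s_0)$. We claim that

$$t\mapsto\partial_s^2\,c(S(t),P(s))\big|_{s=s_0}\quad\text{is concave.}\tag{2.10}$$

Congruences preserve $c$ and straightness, so we may assume $s_0=0$ and $P(0)=I$. Then $Y(t)=g(S(t))$ is affine in $t$. By (2.9), the function in (2.10) equals $q_L(Y(t))+\operatorname{Tr}(Y(t)N)$, which is concave by (c).

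Now fix $Y\in\mathcal S_J$, a symmetric $E$, and $P\succ0$. Put $S(t)=h(Y+tE)$. Let $P(s)$, $0\le s\le1$, be straight for $S(0)$ and join $I$ to $P$. Define

$$r(s)=\partial_t^2\,c(S(t),P(s))\big|_{t=0}.$$

The second derivative of $\Phi_P$ at $Y$ in the direction $E$ is $r(1)-r(0)$. We have
$$r'(0)=\partial_t^2\operatorname{Tr}[(Y+tE)P'(0)]\big|_{t=0}=0.$$
By the chain rule,

$$r(s)=\nabla_S^2c(S(0),P(s))[S'(0),S'(0)]+\operatorname{Tr}\big[\nabla_Sc(S(0),P(s))\,S''(0)\big].$$

The last term is affine in $s$. Hence $r''$ depends on the curve $S(\cdot)$ only through $S(0)$ and $S'(0)$. To evaluate $r''(s_0)$, we may therefore replace $S(\cdot)$ by the curve with the same initial point and velocity that is straight for $P(s_0)$. Then (2.10) gives $r''(s_0)\le0$. Thus $r$ is concave with $r'(0)=0$, and so $r(1)\le r(0)$. This proves (b). $\square$

If $M_\tau$ is not concave even as a function of two real variables, then $A_k$ and $B_k$ above can be taken scalar. Convexity then fails already for $p=3$.

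**2.3. Verification of the Criterion.** Let $\mathcal T(J)$ be the class of $C^1$ functions $\tau$ on $J$ with $\tau'>0$ for which $M_\tau$ is jointly operator concave. Although $M_\tau$ depends nonlinearly on $\tau$, this class turns out to be convex.

**PROPOSITION 2.5.** *Let $\tau_1,\dots,\tau_n\in\mathcal T(J)$, and let $m_j>0$ satisfy $\sum_{j=1}^nm_j\le1$. Then $\tau=\sum_{j=1}^nm_j\tau_j$ belongs to $\mathcal T(J)$.*

*Proof.* Put $m_0=1-\sum_{j\ge1}m_j$. If $m_0=0$, omit the index $0$ in what follows. Let $\omega=(\omega_0,\dots,\omega_n)$ have the Dirichlet distribution with parameters $m_0,\dots,m_n$. We use the classical identity (see [7])

$$\prod_{j\ge0}b_j^{-m_j}=\mathbb E\Big[\Big(\sum_{j\ge0}\omega_jb_j\Big)^{-1}\Big],\qquad b_j>0.\tag{2.11}$$

To verify it, take independent gamma variables $\zeta_j$ with shapes $m_j$. Their sum $\zeta$ is standard exponential and is independent of $(\zeta_j/\zeta)_j$, which has the law of $\omega$. Both sides of (2.11) then equal $\mathbb E\exp\big(-\sum_j(b_j-1)\zeta_j\big)$.

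Write $d=y-z$, $M_j=M_{\tau_j}(y,z)$ and $M=M_\tau(y,z)$. Take $b_0=1$ and $b_j=e^{\tau_j(y)-\tau_j(z)}=1+d/M_j$ for $j\ge1$. Put

$$V_\omega=\Big(\sum_{j\ge1}\omega_j/M_j\Big)^{-1}.$$

Then $\sum_{j\ge0}\omega_jb_j=1+d/V_\omega$, and in particular $V_\omega+d>0$. Also $\prod_jb_j^{m_j}=1+d/M$. Thus (2.11) reads
$$\frac{M}{M+d}=\mathbb E\Big[\frac{V_\omega}{V_\omega+d}\Big].$$
Subtracting both sides from $1$ and dividing by $d$, we obtain

$$M+d=\Big(\mathbb E\big[(V_\omega+d)^{-1}\big]\Big)^{-1}.\tag{2.12}$$

The integrand equals $\sum_{j\ge1}(\omega_j/M_j)\big/\sum_{j\ge0}\omega_jb_j$, which is continuous in $(\omega,y,z)$ for $\omega$ in the closed simplex. Hence (2.12) also holds for $d=0$.

For fixed $(A,B)$, all the matrices $M_j(A,B)$ and $d(A,B)=A\otimes I-I\otimes B$ are diagonal in a common basis. So (2.12) holds as an identity between matrices.

For positive weights $a_j$, the map $(T_j)_j\mapsto(\sum_ja_jT_j^{-1})^{-1}$ is monotone and jointly concave on positive definite matrices. This follows from the formula (cf. [2])

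$$\xi^T\Big(\sum_ja_jT_j^{-1}\Big)^{-1}\xi=\min\Big\{\sum_ja_j\,\xi_j^TT_j\xi_j:\ \sum_ja_j\xi_j=\xi\Big\}.$$

Consequently, for $\omega$ in the open simplex, $V_\omega(A,B)+d(A,B)$ is concave in $(A,B)$ and positive definite. A second application shows that the right side of (2.12) is concave if the law of $\omega$ is replaced by a finitely supported law on the open simplex. Let such laws converge weakly to the Dirichlet law. It follows that $M(A,B)+d(A,B)$ is concave. Since $d(A,B)$ is linear, the proof is complete. $\square$

We next record two necessary conditions.

**PROPOSITION 2.6.** *Suppose that a regular generator satisfies the conditions of Theorem 2.4. Then:*

*(i) $\tau'''\ge2(\tau')^3$ on $J$.*

*(ii) The function $h=g^{-1}$ continues analytically to the open upper half-plane, where its imaginary part is positive.*

*Proof.* A Taylor expansion gives

$$G(y+\varepsilon,y-\varepsilon)=\frac1{\tau'(y)}+\frac{2\tau'(y)^3-\tau'''(y)}{6\tau'(y)^2}\,\varepsilon^2+O(\varepsilon^4).$$

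Concavity in $\varepsilon$ proves (i).

For (ii), the function $k(y)=M_\tau(y,0)=y/(h(y)-1)$ is operator concave on $J$. We use two standard facts [4, Chapter V]. They apply to real symmetric matrices of all orders by the real representation of Hermitian matrices. First, if $k$ is operator concave, then $(k(0)-k(y))/y$ is operator monotone. Second, by Loewner's theorem, an operator monotone function continues analytically to the upper half-plane with nonnegative imaginary part. Hence

$$\psi(y)=\frac1{h'(0)y}-\frac1{h(y)-1}$$

has such a continuation. For $\operatorname{Im}w>0$, the number $1/(h'(0)w)-\psi(w)$ has negative imaginary part. One plus its reciprocal is the required continuation of $h$. $\square$

**THEOREM 2.7.** *Let $f$ be a regular generator with*

$$\tau(y)=\int\operatorname{sgn}(s)\ln(1+sy)\,\mu(ds),\qquad y\in J.\tag{2.13}$$

*Here $\mu$ is a finite positive measure with compact support and no atom at zero, and $1+sy>0$ for all $y\in J$ and all $s$ in the support.*

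*If $\mu(\mathbb R)\le1$, then $Y(\mathfrak C)$ is convex, and (2.8) holds, for every structure in every dimension. If $\mu$ is concentrated on $(0,\infty)$ or on $(-\infty,0)$, then $\mu(\mathbb R)\le1$ is also necessary for this convexity.*

*Proof.* Let $\tau_s(y)=\operatorname{sgn}(s)\ln(1+sy)$. Direct calculation gives $M_{\tau_s}(y,z)=z+1/s$ for $s>0$, and $M_{\tau_s}(y,z)=1/|s|-y$ for $s<0$. These functions are affine, so $\tau_s\in\mathcal T(J)$. Proposition 2.5 now covers every finitely supported $\mu$ of mass at most one.

A general $\mu$ is a weak limit of finitely supported measures of the same mass, carried by the nonzero points of its support. Both $\tau_s(y)$ and $\tau_s'(y)$ are continuous in $s$, so the corresponding functions (2.7) converge pointwise. Pointwise limits preserve joint operator concavity. Thus $\tau\in\mathcal T(J)$, and Theorem 2.4 applies.

For necessity, we may assume by reflection that $\mu$ is concentrated on $(0,\infty)$. Formula (2.13) continues $\tau$ to the upper half-plane, with $\operatorname{Im}\tau(w)=\int\arg(1+sw)\,\mu(ds)$. Along the ray $w=Re^{i\vartheta}$, where $0<\vartheta<\pi$, this quantity tends to $0$ as $R\to0$ and to $\vartheta\mu(\mathbb R)$ as $R\to\infty$. If $\mu(\mathbb R)>1$, it takes the value $\pi$ at some point. There $h=e^\tau$ is real, which contradicts Proposition 2.6(ii). $\square$

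Every finitely supported nonzero measure does arise from a generator, which gives the following trace inequality.

**COROLLARY 2.8.** *Let $s_1,\dots,s_n\neq0$ and $m_1,\dots,m_n>0$, with $\sum_jm_j\le1$. Put $J=\{y:1+s_jy>0\text{ for all }j\}$ and*

$$h(y)=\prod_{j=1}^n(1+s_jy)^{m_j\operatorname{sgn}(s_j)},\qquad f(x)=\int_1^x\frac{h^{-1}(v)}{v}\,dv,$$

*where $h^{-1}$ is the inverse function. Then for every $P\succ0$ the function*

$$Y\mapsto\operatorname{Tr}f\big(P^{1/2}h(Y)P^{1/2}\big)-\operatorname{Tr}f(h(Y))$$

*is concave on $\mathcal S_J$.*

*Proof.* The function $h$ is analytic, has positive derivative, and maps $J$ onto $(0,\infty)$ with $h(0)=1$. Hence $f$ is a regular generator satisfying (2.13). Apply Theorems 2.7 and 2.4. $\square$

For $n=1$, $s_1=1$, $m_1=m$ and $A=I+Y$, this function equals
$$m\operatorname{Tr}\big[(P^{1/2}A^mP^{1/2})^{1/m}\big]-m\operatorname{Tr}A-\ln|P|.$$
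Its concavity for $0<m\le1$ is Epstein's theorem [11].

**2.4. GLS Discrepancy Function.** Consider now

$$F(S,\Sigma)=\tfrac12\operatorname{Tr}\big\{[(S-\Sigma)S^{-1}]^2\big\}.$$

Here $g(x)=(x-1)/x^2$ increases up to $x=2$ and then decreases, so a score may belong to several matrices. Every score satisfies $Y\preceq\frac14I$. For such $Y$ put

$$W_Y=\tfrac12I+\big(\tfrac14I-Y\big)^{1/2},\qquad S_Y=\Sigma_0^{1/2}W_Y^{-1}\Sigma_0^{1/2}.\tag{2.14}$$

Then $S_Y$ is the unique matrix with score $Y$ and $0\prec S_Y\preceq2\Sigma_0$. This is the branch selected in [8].

**THEOREM 2.9.** *For the GLS discrepancy function with weight $S^{-1}$, and for an arbitrary covariance structure, the following hold:*

*(i) If $S\in\mathfrak C$ has score $Y$, then $S_Y\in\mathfrak C$.*

*(ii) The set $Y(\mathfrak C)$ is closed and convex.*

*(iii) Inequality (2.8) holds for all $Y\in Y(\mathfrak C)$, $\Sigma\in\mathfrak S$ and $t\in[0,1]$.*

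*Proof.* With $\Sigma_0=I$ and $W=S^{-1}$ we have $Y=W-W^2$. Expanding the square gives, for $\Sigma=I+H$,

$$F(S,I+H)-F(S,I)=-\operatorname{Tr}(YH)+\tfrac12\operatorname{Tr}(WHWH).\tag{2.15}$$

Since $(W-\frac12I)^2=\frac14I-Y$, we have $W_Y\succeq W\succ0$, and hence $W_Y\otimes W_Y\succeq W\otimes W$. Thus replacing $S$ by $S_Y$ does not decrease (2.15). This proves (i).

It follows that $Y(\mathfrak C)$ consists of those $Y\preceq\frac14I$ for which

$$\Psi_H(Y)=-\operatorname{Tr}(YH)+\tfrac12\operatorname{Tr}(W_YHW_YH)\ge0\quad\text{whenever }I+H\in\mathfrak S.$$

With $A=\frac14I-Y$,

$$\operatorname{Tr}(W_YHW_YH)=\tfrac14\operatorname{Tr}(H^2)+\operatorname{Tr}(A^{1/2}H^2)+\operatorname{Tr}(A^{1/2}HA^{1/2}H).$$

The second term is concave in $A\succeq0$ because the square root is operator concave. The third term is concave in $A\succeq0$ by Lieb's theorem [18] with both exponents equal to $1/2$. So $\Psi_H$ is continuous and concave, which proves (ii). Assertion (iii) follows from concavity and $\Psi_H(0)=F(I,I+H)$. $\square$

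In particular, the discrepancy values attained with $S\preceq2\Sigma_0$ always form an interval. By Theorem 2.3, this can fail for the full range $\mathfrak D$.

The second order conditions can also be written exactly in these coordinates. Let $\Sigma(\theta)$ be twice continuously differentiable near an interior point $\theta_0$, with $\Sigma(\theta_0)=\Sigma_0$. Denote by $H_a$ and $H_{ab}$ the first and second partial derivatives of $\Sigma_0^{-1/2}\Sigma(\theta)\Sigma_0^{-1/2}$ at $\theta_0$. Let $\Delta$ have columns $\operatorname{vec}(H_a)$, and let $\mathcal A(Y)$ have entries $\operatorname{Tr}(YH_{ab})$. The next result uses the standard semidefinite description of matrix geometric means (cf. [3, 12]).

**PROPOSITION 2.10.** *For a symmetric matrix $Y$, the following are equivalent:*

*(a) $Y\preceq\frac14I$, and $F(S_Y,\Sigma(\theta))$ has zero gradient and positive semidefinite Hessian at $\theta_0$.*

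*(b) There are symmetric matrices $U$ and $Z$ such that*

$$\begin{gathered}\Delta^T\operatorname{vec}(Y)=0,\qquad \Delta^TZ\Delta\succeq\mathcal A(Y),\\ \begin{bmatrix}U-Y&U\\U&I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}(U-Y)\otimes I&Z\\Z&I\otimes(U-Y)\end{bmatrix}\succeq0.\end{gathered}\tag{2.16}$$

*Proof.* By (2.15), the gradient is $-\Delta^T\operatorname{vec}(Y)$ and the Hessian is $\Delta^T(W_Y\otimes W_Y)\Delta-\mathcal A(Y)$. Since $W_Y-Y=W_Y^2$, condition (a) implies (b) with $U=W_Y$ and $Z=W_Y\otimes W_Y$.

Conversely, the first block inequality says that $(U-\frac12I)^2\preceq\frac14I-Y$. Hence $Y\preceq\frac14I$, and operator monotonicity of the square root gives $U\preceq W_Y$. Therefore $U-Y\preceq W_Y^2$, and the second block inequality remains true with $W_Y^2$ in place of $U-Y$.

For commuting positive definite $A$ and $B$, the largest symmetric $Z$ with $\left[\begin{smallmatrix}A&Z\\Z&B\end{smallmatrix}\right]\succeq0$ is $(AB)^{1/2}$ [3]. Thus $Z\preceq W_Y\otimes W_Y$, and (a) follows. $\square$

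**Example.** [Factor Analysis] Let $\Sigma=\Lambda\Lambda^T+\Psi$ with $\Psi$ diagonal. The linear equations in (2.16) become

$$\operatorname{diag}(\Sigma_0^{-1/2}Y\Sigma_0^{-1/2})=0,\qquad Y\Sigma_0^{-1/2}\Lambda_0=0,$$

as in [8]. The one-factor second order constraint of [8] involves a matrix computed from the weight, so for the weight $S^{-1}$ it is linear in $Y$ when that matrix is held fixed. System (2.16) accounts for this dependence exactly, for any number of factors.

**3. Illustrations.** In this section we apply the criteria to particular generators, exhibit a gap in the *GLS* range, and describe the resulting construction. All calculations are exact.

**3.1. Particular Discrepancy Functions.** For $\alpha,\beta>0$, the alpha-beta log-determinant divergences [9] have generators

$$f(x)=\frac1{\alpha\beta}\ln\frac{\alpha x^\beta+\beta x^{-\alpha}}{\alpha+\beta}.$$

They extend by continuity to $\alpha,\beta\ge0$. The case $\alpha=0<\beta$ gives $(x^\beta-1-\beta\ln x)/\beta^2$, and the case $\alpha=\beta=0$ gives the geodesic discrepancy $\frac12\ln^2x$. All these generators are regular, with

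$$\tau'(y)=\frac1{(1+\beta y)(1-\alpha y)},\qquad J=(-1/\beta,\,1/\alpha),$$

where $1/0=\infty$.

**COROLLARY 3.1.** *For all $\alpha,\beta\ge0$, the conditions of Theorem 2.3 hold. The set $Y(\mathfrak C)$ is convex for every structure if and only if either $\alpha\beta=0$ and $\alpha+\beta\ge1$, or $\alpha\beta>0$ and $\alpha+\beta\ge2$. In all other cases, convexity fails for a smooth structure with $p=3$.*

*Proof.* The derivative of $y\tau'(y)$ is $(1+\alpha\beta y^2)\tau'(y)^2>0$, which proves the first assertion.

For $\alpha+\beta>0$ put $m=1/(\alpha+\beta)$. Then (2.13) holds with an atom of mass $m$ at each nonzero point among $\beta$ and $-\alpha$. Theorem 2.7 gives sufficiency.

For necessity we use Proposition 2.6(i), whose proof requires only scalar concavity of $M_\tau$. If exactly one of $\alpha,\beta$ is zero, the inequality reads $m\le1$. If both are positive, then at the midpoint of $J$ it reads $4m\ge16m^3$, that is, $m\le\frac12$. If $\alpha=\beta=0$, it reads $0\ge2$. The remark after Theorem 2.4 gives $p=3$. $\square$

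Table 3.1 collects the conclusions. Two of its rows need a further calculation. For the symmetrized Kullback–Leibler discrepancy, $\phi'/\phi''=\tanh u$ is increasing, while $\tau=\operatorname{arsinh}$ has $\tau'''(0)<0$. For the sum of the *ML* and geodesic discrepancies, $\phi'/\phi''=1+(u-2)/(1+e^u)$ is not monotone.

TABLE 3.1. *Properties that hold for every covariance structure*

| Discrepancy | $f(x)$ | $\mathfrak D$ is an interval | $Y(\mathfrak C)$ is convex |
|---|---|---|---|
| *ML* | $x-1-\ln x$ | yes | yes |
| Dual *ML* | $1/x-1+\ln x$ | yes | yes |
| Power, $\beta>0$ | $(x^\beta-1-\beta\ln x)/\beta^2$ | yes | iff $\beta\ge1$ |
| $\alpha=\beta=1$ | $\ln\frac{x+1/x}{2}$ | yes | yes |
| Bhattacharyya | $4\ln\frac{1+x}{2\sqrt x}$ | yes | no |
| Geodesic | $\frac12\ln^2x$ | yes | no |
| Symmetrized Kullback–Leibler | $\frac12(x+1/x)-1$ | yes | no |
| *ML* plus geodesic | $x-1-\ln x+\frac12\ln^2x$ | no | no |
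| *GLS*, weight $S^{-1}$ | $\frac12(1-1/x)^2$ | no | yes |

**3.2. A Gap in the GLS Range.** Let $(a,b)$ vary in a small disc centered at zero, and let

$$\Sigma(a,b)=\begin{bmatrix}1+\frac94(a^2-b^2)&b\\b&1+a\end{bmatrix}.$$

The first order conditions force $S^{-1}=\operatorname{diag}(w,1)$ with $w>0$. The difference (2.15) is then

$$\Big[\tfrac12-\tfrac94w(1-w)\Big]a^2+w\Big[1+\tfrac94(1-w)\Big]b^2+\tfrac{81}{32}w^2(a^2-b^2)^2.$$

It is nonnegative on the disc exactly when both quadratic coefficients are nonnegative, that is, when $w\in(0,\frac13]\cup[\frac23,\frac{13}9]$. The discrepancy is $\frac12(1-w)^2$. Hence

$$\mathfrak D=\big[0,\tfrac8{81}\big]\cup\big[\tfrac29,\tfrac12\big).$$

The scores $\operatorname{diag}(w(1-w),0)$ nevertheless fill a single segment, as Theorem 2.9 requires.

**3.3. Construction of Covariance Matrices.** Suppose that the conditions of Theorem 2.3 hold, and that one matrix of $\mathfrak C$, with score $Y\neq0$, is known. Any smaller discrepancy value $\delta_*\ge0$ is obtained by solving the monotone scalar equation $\delta(tY)=\delta_*$. The matrix $S_{tY}$ has $\Sigma_0$ as its unique global minimizer, so the model need not be refitted.

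Under the conditions of Theorem 2.4 more can be done. Any convex combination of scores in $Y(\mathfrak C)$ is again in $Y(\mathfrak C)$, so a few verified matrices generate a whole family. Rejected candidates are also informative. If a model matrix $P^{-1}$ fits $S_{Y_1}$ strictly better than $\Sigma_0=I$, then by concavity

$$\Phi_P(Y_1)+\operatorname{Tr}\big[\nabla\Phi_P(Y_1)(Y-Y_1)\big]\ge0$$

is a linear inequality that holds on all of $Y(\mathfrak C)$ and excludes $Y_1$. Since $\delta$ is convex, finding the largest discrepancy amounts to maximizing a convex function over a convex set, as in the *ML* case of [8].

By Theorem 2.9, the rescaling, averaging and cutting steps also apply to *GLS* on the branch $S\preceq2\Sigma_0$. There one uses $\Psi_H$ in place of $\Phi_P$, with cuts taken at points $Y_1\prec\frac14I$.

**4. Discussion.** For Swain's discrepancy functions with analytic generator, we have characterized when a specified global minimizer survives rescaling of the score. For regular generators, we have characterized when the matrices with that minimizer form a convex set in score coordinates. The first property is governed by a scalar monotonicity condition and is decided already in dimension two. The second is governed by operator concavity, and it holds for a large explicit class. The *GLS* function with weight $S^{-1}$ needs separate treatment: its scores form a convex set, but its range can be disconnected.

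Two questions are not settled here. Theorem 2.7 and Proposition 2.6 give explicit sufficient and explicit necessary conditions for the criterion of Theorem 2.4. They agree for the alpha-beta family with $\alpha,\beta\ge0$ and for mixtures of one sign, but we do not have a closed-form description of the whole class $\mathcal T(J)$. Also, our results transfer global optimality from some matrices to others. They do not certify it for an initial matrix, and they do not compute the largest attainable discrepancy. Those tasks depend on the particular covariance structure.

## REFERENCES

[1] Alexandr, Y. and Hoşten, S. (2022) Logarithmic Voronoi cells for Gaussian models, arXiv:2203.01487.

[2] Anderson, W. N., Jr. and Duffin, R. J. (1969) Series and parallel addition of matrices, *Journal of Mathematical Analysis and Applications*, 26, 576–594.

[3] Ando, T. (1979) Concavity of certain maps on positive definite matrices and applications to Hadamard products, *Linear Algebra and its Applications*, 26, 203–241.

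[4] Bhatia, R. (1997) *Matrix Analysis*, New York: Springer.

[5] Boissonnat, J.-D., Nielsen, F. and Nock, R. (2010) Bregman Voronoi diagrams, *Discrete and Computational Geometry*, 44, 281–307.

[6] Browne, M. W. (1974) Generalized least squares estimators in the analysis of covariance structures, *South African Statistical Journal*, 8, 1–24.

[7] Carlson, B. C. (1977) *Special Functions of Applied Mathematics*, New York: Academic Press.

[8] Chun, S. Y. and Shapiro, A. (2010) Construction of covariance matrices with a specified discrepancy function minimizer, with application to factor analysis, *SIAM Journal on Matrix Analysis and Applications*, 31, 1570–1583.

[9] Cichocki, A., Cruces, S. and Amari, S. (2015) Log-determinant divergences revisited: alpha-beta and gamma log-det divergences, *Entropy*, 17, 2988–3034.

[10] Cudeck, R. and Browne, M. W. (1992) Constructing a covariance matrix that yields a specified minimizer and a specified minimum discrepancy function value, *Psychometrika*, 57, 357–369.

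[11] Epstein, H. (1973) Remarks on two theorems of E. Lieb, *Communications in Mathematical Physics*, 31, 317–325.

[12] Fawzi, H. and Saunderson, J. (2017) Lieb's concavity theorem, matrix geometric means, and semidefinite optimization, *Linear Algebra and its Applications*, 513, 240–263.

[13] Hansen, F. (2006) Extensions of Lieb's concavity theorem, *Journal of Statistical Physics*, 124, 87–101.

[14] Hiai, F. (2016) Concavity of certain matrix trace and norm functions. II, *Linear Algebra and its Applications*, 496, 193–220.

[15] Kim, Y.-H. and McCann, R. J. (2012) Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular), *Journal für die reine und angewandte Mathematik*, 664, 1–27.

[16] Lai, K. (2019) Creating misspecified models in moment structure analysis, *Psychometrika*, 84, 781–801.

[17] Léger, F., Todeschi, G. and Vialard, F.-X. (2024) Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures, arXiv:2409.18112.

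[18] Lieb, E. H. (1973) Convex trace functions and the Wigner–Yanase–Dyson conjecture, *Advances in Mathematics*, 11, 267–288.

[19] Loeper, G. (2009) On the regularity of solutions of optimal transportation problems, *Acta Mathematica*, 202, 241–283.

[20] Ma, X.-N., Trudinger, N. S. and Wang, X.-J. (2005) Regularity of potential functions of the optimal transportation problem, *Archive for Rational Mechanics and Analysis*, 177, 151–183.

[21] Swain, A. J. (1975) A class of factor analysis estimation procedures with common asymptotic sampling properties, *Psychometrika*, 40, 315–335.
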